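# A Sharp Coherence Threshold for Uniform Recovery of Separated Signals from the Oversampled DCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yan, Rahimi, and Lou tested their $L_1/L_2$ schemes on the random oversampled discrete cosine transform (DCT), and asked why $L_1$ recovery improves as the coherence parameter $F$ grows. We give a sharp answer for uniform recovery, when $F\ge2$ is fixed, $m=\lfloor\rho n\rfloor$ with $\rho\in(0,1)$ fixed, and $n\to\infty$. If $F>2/\rho$, then with high probability $L_1$ minimization recovers every signal whose support, together with its mirror image, is $2F$-separated. The adaptive $L_1/L_2$ schemes retain this solution when $\|x\|_1\|x\|_\infty\le2\|x\|_2^2$. If $F<2/\rho$, then with high probability some signal with separation $(\log n)^{1-o(1)}$ lies at relative distance more than $1/30$ from every critical point of the $L_1$, $L_1$-$\alpha L_2$, and $L_1/L_2$ models. No choice of initial guess or parameter makes the schemes converge to it. Its separation and sparsity are extremal for the failure of $L_1$, up to powers of $\log\log n$.

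## I. Introduction

Many problems in imaging and spectral estimation call for locating a few spikes on a fine grid. One observes $b=Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$, and looks for a sparse solution. The standard convex model is
$$\min_z\|z\|_1\quad\text{s.t.}\quad Az=b. \tag{1}$$
A fine grid makes neighboring columns of $A$ nearly parallel. Nonconvex objectives have been proposed for such coherent matrices, among them the difference of the $L_1$ and $L_2$ norms [3] and their ratio [2].

Wang, Yan, Rahimi, and Lou [1] linked the ratio to the family $\|z\|_1-\alpha\|z\|_2$. From this link they derived a bisection search (BS) and two adaptive schemes (A1 and A2). Later work established linear convergence of bounded A2 sequences [4] and recovery by the ratio model for sub-Gaussian matrices [5]. The experiments in [1] use the oversampled DCT, which goes back to [6]:
$$A_{kj}=\frac1{\sqrt m}\cos\frac{2\pi w_kj}{F},\qquad 1\le k\le m,\quad 1\le j\le n. \tag{2}$$
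Here the $w_k$ are independent and uniform on $[0,1]$, a larger $F$ gives a more coherent matrix, and the spikes are at least $2F$ apart.

In [1, Section VI], the $L_1$ error was seen to decrease as $F$ increases, and a theoretical explanation was left open. Since the required separation also grows with $F$, the effect might be due to separation alone; compare [2]. It is also natural to ask how much further a better $L_1/L_2$ solver could go on these matrices.

We address both questions for *uniform* recovery, in which one matrix must work for all separated signals. For fixed $F\ge2$ and fixed sampling ratio $\rho$, we make three contributions.

1. Uniform $L_1$ recovery has a sharp threshold at $F=2/\rho$, that is, at the Nyquist count $m=2n/F$. The transition from failure to success occurs even when the class of signals is held fixed.
2. Below the threshold, one signal defeats all the models $L_1$, $L_1$-$\alpha L_2$, and $L_1/L_2$ at once. No algorithm that returns a critical point of one of them can lower the threshold.
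3. Below the threshold, uniform $L_1$ recovery of $2F$-separated signals stops at sparsity $n/(\log n)^{1+o(1)}$. Above it, recovery extends to the largest possible sparsity, about $n/(2F)$.

Section II states the results, and Section III relates them to earlier work. Section IV contains the proofs, with the lemmas deferred to the Appendix. Section V discusses stability and dynamic range, and Section VI concludes.

## II. Recovery thresholds

Throughout, $\rho\in(0,1)$ and $F\ge2$ are fixed, $m=\lfloor\rho n\rfloor$, and $n$ is large. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\rho$ and $F$ and may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$.

### A. Models and schemes

The schemes of [1] have the form
$$x^{(k+1)}\in\arg\min_{Az=b}\Big\{\|z\|_1-\gamma_k\langle x^{(k)},z\rangle+\frac\beta2\|z-x^{(k)}\|_2^2\Big\}. \tag{3}$$
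With $\gamma_k=\|x^{(k)}\|_1/\|x^{(k)}\|_2^2$, this is A1 if $\beta=0$ and A2 if $\beta>0$. The inner loop of BS uses $\beta=0$ and $\gamma_k=\alpha/\|x^{(k)}\|_2$.

**Definition 1.** A vector $z$ is *stationary* if there are $\zeta\in\partial\|z\|_1$ and $\gamma\ge0$ with
$$\zeta-\gamma z\perp\ker A. \tag{4}$$

Solutions of (1) satisfy (4) with $\gamma=0$. Critical points of the constrained $L_1$-$\alpha L_2$ and $L_1/L_2$ models satisfy it with $\gamma=\alpha/\|z\|_2$ and $\gamma=\|z\|_1/\|z\|_2^2$, respectively. For $b\neq0$, the limit of any convergent run of (3) is stationary, as one sees by passing to the limit in its optimality condition.

**Definition 2.** A set $S\subset\{1,\dots,n\}$ is *$L$-separated* if distinct points of $S\cup(-S)$ are at least $L$ apart. A vector is $L$-separated if its support is.

The mirror image appears because the cosine is even. It adds only the requirement $\min S\ge L/2$.

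The *dynamic range* of $x\ne0$ is the ratio of its largest and smallest nonzero magnitudes. As in [5], we put $\kappa(x)=\|x\|_1\|x\|_\infty/\|x\|_2^2$.

**Proposition 1.** Suppose that $S$ has the null space property
$$\|h_S\|_1<\|h_{S^c}\|_1\qquad\text{for all }h\in\ker A\setminus\{0\}. \tag{5}$$
Let $x\ne0$ be supported on $S$, and let $b=Ax$. Then:

(a) $x$ is the unique solution of (1).

(b) If $\kappa(x)\le2$, then A1 and A2, started from the solution of (1), have all iterates equal to $x$.

*Proof.* Let $0\le\gamma\le2/\|x\|_\infty$. Then $|\operatorname{sign}(x_j)-\gamma x_j|\le1$ for all $j$. For $h\in\ker A\setminus\{0\}$ we therefore have
$$\|x+h\|_1-\|x\|_1-\gamma\langle x,h\rangle\ge\|h_{S^c}\|_1-\|h_S\|_1>0 .$$
Taking $\gamma=0$ gives the standard fact (a). Taking $\gamma=\|x\|_1/\|x\|_2^2$ gives (b). ∎

### B. Main results

**Theorem 1 (Above the threshold).** Let $F>2/\rho$. With probability at least $1-Ce^{-cn}$, every $2F$-separated set satisfies (5).

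**Theorem 2 (Below the threshold).** Let $2\le F<2/\rho$. With high probability, for every $\Theta\ge2$ there is a signal $x$ of dynamic range $\Theta$ such that:

(a) $x$ is $L$-separated with $L\ge c\log n/(\log\log n)^4$, and $\|x\|_0\le Cn(\log\log n)^4/\log n$;

(b) $\kappa(x)\le2$, and $x$ is the unique sparsest solution of $Az=Ax$;

(c) every stationary vector $z$ satisfies $\|z-x\|_2>\|x\|_2/30$.

The next theorem shows that both bounds in (a) are optimal up to powers of $\log\log n$.

**Theorem 3 (Matching guarantee).** Let $F\ge2$. With probability at least $1-Cn^{-2}$, property (5) holds for every $2F$-separated set with
$$|S|\le\frac{cn}{\log n\,\log\log n}.$$
In particular, it holds for every $L$-separated set with $L\ge C\log n\log\log n$.

Proposition 1 and Theorems 1 and 2 immediately distinguish the effect of coherence from that of separation.

**Corollary 1.** Fix $L>4/\rho$. The probability that (1) recovers all $L$-separated signals tends to
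$$0\quad\text{if }2\le F<2/\rho,\qquad\qquad 1\quad\text{if }2/\rho<F\le L/2 .$$
The same limits hold for the probability that A1, or A2, started from an $L_1$ solution converges to $x$ for every nonzero $L$-separated $x$ with $\kappa(x)\le2$.

## III. Connections to previous works

### A. Super-resolution

Candès and Fernandez-Granda [7] proved that complete low-frequency data determine every sufficiently separated signal through $L_1$ minimization. Lemma 1 below follows their interpolation method, with a kernel chosen to leave a margin at the edge of the band. Tang et al. [8] treated randomly subsampled data for a fixed signal with random signs, at the cost of logarithmic factors. Theorem 1 is uniform over supports and signs, has no logarithmic factor, and has the optimal constant.

### B. Dirac combs

Known lower bounds for subsampled Fourier and Hadamard matrices use combs whose transforms vanish on all sampled rows [9]–[11]. We borrow the comb from these works. Their exact cancellation is unavailable for (2), because any $m$ columns are almost surely independent.

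Approximate cancellation is not enough either. Nearly invisible combs exist on *both* sides of the threshold, as Proposition 2 shows. The main step in Theorem 2 is to turn them into exact null vectors whenever $m$ is below the Nyquist count. For this we use a canonical product and a rapidly decaying multiplier, which are classical tools in the completeness theory of exponentials [12], [13].

### C. Bounded orthonormal systems

At a fixed sampling ratio, restricted isometry estimates such as [14] give uniform recovery up to sparsity of order $n/\log^3n$ for subsampled bounded unitary matrices. Null space estimates that lose only one logarithm, times a power of $\log\log n$, go back to Talagrand [15] and Guédon et al. [16]. Linear sparsity is possible on random supports [17].

Theorem 3 is a counterpart of [15], [16] for the coherent system (2). Its proof combines a decomposition into level sets, as in [14], with the entropy analysis of multiplicative updates [18]. Such updates were used for covering numbers in [19], and entropic descent was recently applied to restricted isometry in [20]. We do not claim this technique as new.

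## IV. Threshold analysis

Set
$$\Omega=\frac{2\pi}F\le\pi,\qquad\theta_k=\Omega w_k,\qquad\delta=\frac{\rho F}2 .$$
The threshold is at $\delta=1$. For $h\in\mathbb R^n$, define
$$p_h(\theta)=\sum_{j=1}^nh_j\cos j\theta,\qquad E(h)=\Big(\int_0^{0.95\,\Omega}p_h(\theta)^2\,d\theta\Big)^{1/2}.$$
Then $h\in\ker A$ if and only if $p_h(\theta_k)=0$ for all $k$.

### A. Recovery

We use three lemmas. The first is deterministic, and the other two bound $E$ on the null space.

**Lemma 1.** Let $c_0=0.18/F^2$. For every $2F$-separated $S$ and every $h\in\mathbb R^n$,
$$\|h_S\|_1\le(1-c_0)\|h_{S^c}\|_1+C\sqrt{|S|}\,E(h).$$

**Lemma 2.** Let $\delta>1$. With probability at least $1-Ce^{-cn}$, every $h\in\ker A$ satisfies $E(h)\le Ce^{-cn}\|h\|_1$.

**Lemma 3.** With probability at least $1-Cn^{-2}$, every $h\in\ker A$ satisfies
$$E(h)^2\le C\,\frac{\log n\,\log\log n}{n}\,\|h\|_1^2 .$$

*Proof of Theorems 1 and 3.* Use Lemma 2 and $|S|\le n$ for Theorem 1. Use Lemma 3 and the assumed bound on $|S|$ for Theorem 3. In both cases, the last term in Lemma 1 is at most $c_0\|h\|_1/3$ for all $h\in\ker A$. Hence
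$$(1-c_0/3)\|h_S\|_1\le(1-2c_0/3)\|h_{S^c}\|_1,$$
which gives (5). The last assertion of Theorem 3 holds because an $L$-separated set has at most $n/L+1$ points. ∎

### B. Failure

Fix $\tau\in(0,1/4]$. Choose an even continuous function $\varphi$ with $0\le\varphi\le1$ that equals $1$ on $[-\tau/2,\tau/2]$, vanishes outside $[-\tau,\tau]$, and satisfies
$$|\Phi(u)|\le Ce^{-|u|^{3/4}}\quad(u\in\mathbb R),\qquad\text{where }\Phi(u)=\int\varphi(t)e^{i\pi ut}\,dt. \tag{6}$$
Such functions are classical [13]. One can convolve the indicator of $[-3\tau/4,3\tau/4]$ with the uniform densities on $[-\varepsilon j^{-5/4},\varepsilon j^{-5/4}]$, $j\ge1$, for a small $\varepsilon$.

**Definition 3.** A point $y\in\mathbb R$ is *$(K,d)$-regular* for a set $\Lambda\subset\mathbb R$ if the following two conditions hold:

- $\Lambda$ has no point in $[y-K,y+K]$.
- For every $r\ge K$, the numbers of points of $\Lambda$ in $(y,y+r]$ and in $[y-r,y)$ each differ from $d(r-K)$ by at most $r^{2/3}$.

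The next lemma says that, below the critical density, a small change of $\varphi$ makes its transform vanish on all of $\Lambda$.

**Lemma 4.** Let $0<d<1-\tau$, let $K$ be sufficiently large, and let $0$ be $(K,d)$-regular for $\Lambda$. There is a continuous $\psi:\mathbb R\to\mathbb C$, vanishing outside $[-1,1]$, such that
$$\sup|\psi-\varphi|\le Ce^{-cK^{1/4}}.$$
Its transform $H(u)=\int\psi(t)e^{i\pi ut}dt$ vanishes on $\Lambda$ and decays faster than any power on $\mathbb R$. The constants and the lower bound on $K$ depend only on $\varphi$.

We also need entire arithmetic progressions of regular points.

**Lemma 5.** Fix $d>\delta$ and $C_0>0$, and put
$$K=C_0(\log\log n)^4,\qquad P=2\Big\lfloor\frac{\log n}{8(2d+1)K}\Big\rfloor .$$
With high probability there exist

- a symmetric $2n$-periodic set $\Lambda$ containing all the points $n\theta_k/\pi$,
- a number $\hat d$ with $|\hat d-d|\le n^{-0.4}$, and
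- two distinct integer multiples $\xi,\xi'$ of $\sqrt n$ in $(0,n/(2P)]$,

such that every point of $\{\xi,\xi'\}+(2n/P)\mathbb Z$ is $(K,\hat d)$-regular for $\Lambda$.

*Proof of Theorem 2.* Here $\delta<1$. Take $d=(1+\delta)/2$ and $\tau=(1-\delta)/4$, so that $\hat d<1-\tau$ for large $n$. Choose $C_0$ so that the error in Lemma 4 is at most $\eta=(\log n)^{-2}$. We work on the event of Lemma 5 and write $N=\tau n/P$.

*Step 1: Invisible wave packets.* For a regular point $y$, apply Lemma 4 to $\Lambda-y$ to obtain $\psi_y$ and $H_y$. Put $v_j^y=\psi_y(j/n)e^{-i\pi yj/n}$. By Poisson summation and the periodicity of $\Lambda$,
$$\sum_{|j|\le n}v_j^y\,e^{i\pi uj/n}=n\sum_{l\in\mathbb Z}H_y(u-y+2nl)=0\qquad(u\in\Lambda).$$
Taking $u=\pm n\theta_k/\pi$ gives
$$\sum_{|j|\le n}v_j^y\cos j\theta_k=0\qquad(1\le k\le m). \tag{7}$$

*Step 2: Null vectors near combs.* Let $r\in\{0,P/2\}$ and
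$$v=\frac1P\sum_{l=0}^{P-1}e^{2\pi ilr/P}\,v^{\xi+2nl/P}.$$
This vector satisfies (7). Its $j$th entry is within $\eta$ of $\varphi(j/n)e^{-i\pi\xi j/n}\mathbf 1_{j\equiv r}$, where congruences are modulo $P$.

Put $\tilde v_j=\frac12\operatorname{Re}(v_j+v_{-j})$. The class of $r$ is symmetric, so $\tilde v_j$ is within $\eta$ of $\varphi(j/n)\cos(\pi\xi j/n)\mathbf 1_{j\equiv r}$. Moreover,
$$\tfrac12\tilde v_0+\sum_{j=1}^n\tilde v_j\cos j\theta_k=0\qquad(1\le k\le m).$$

Construct $\tilde v'$ from $\xi'$ in the same way. Choose real $a,a'$ with $\max(|a|,|a'|)=1$ and $a\tilde v_0+a'\tilde v_0'=0$. Then $h=(a\tilde v_j+a'\tilde v_j')_{j=1}^n$ satisfies
$$h\in\ker A,\qquad\|h-g\|_\infty\le2\eta,\qquad\|g\|_\infty\le2, \tag{8}$$
where
$$g_j=\varphi(j/n)\Big(a\cos\frac{\pi\xi j}n+a'\cos\frac{\pi\xi'j}n\Big)\mathbf 1_{j\equiv r}. \tag{9}$$

*Step 3: The comb is not small.* Poisson summation gives
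$$\Sigma(y):=\sum_{j\in\mathbb Z,\ j\equiv r}\varphi(j/n)\cos\frac{\pi yj}n=\frac nP\sum_{l\in\mathbb Z}e^{-2\pi ilr/P}\,\Phi\Big(y+\frac{2nl}P\Big). \tag{10}$$
By (6) and $\Phi(0)\ge\tau$, we have $\Sigma(0)\ge(1-o(1))N$. Also, $\Sigma(y)=o(N)$ uniformly for $\sqrt n\le|y|\le n/P$. This range contains $2\xi$ and $\xi\pm\xi'$.

By symmetry we may assume $|a|=1$. Then
$$\sum_{j\ge1}g_j\cos\frac{\pi\xi j}n=\frac a4\big(\Sigma(0)+\Sigma(2\xi)\big)+\frac{a'}4\big(\Sigma(\xi-\xi')+\Sigma(\xi+\xi')\big)+O(1).$$
For large $n$ it follows that
$$\|g\|_1\ge N/5. \tag{11}$$

*Step 4: The signal.* Denote the vectors obtained for $r=0$ by $g^1,h^1$, and those for $r=P/2$ by $g^2,h^2$. Let $S_1$ and $S_2$ be the corresponding residue classes within $[1,\tau n]$. Each has $N+O(1)$ points, and $g^\nu$ is supported on $S_\nu$. With the convention $\operatorname{sign}(0)=1$, define
$$x_j=\nu\operatorname{sign}(g_j^\nu)\quad(j\in S_\nu,\ \nu=1,2),\qquad x_n=2/\Theta,$$
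and set all other entries to zero.

This signal has dynamic range $\Theta$ and is $(P/2)$-separated, which proves (a). We have $\|x\|_1=3N+O(1)$ and $\|x\|_2^2=5N+O(1)$, so $\kappa(x)\to6/5$ uniformly in $\Theta$.

Every $m\times m$ minor of $A$ is analytic in $(w_k)$. It is not identically zero, because the functions $\cos j\theta$ are linearly independent. Thus any $m$ columns are almost surely independent. Since $2\|x\|_0\le m$, this proves (b).

*Step 5: No stationary vector is close.* Suppose that $z$ satisfies (4) and $\|z-x\|_2\le\|x\|_2/30$. Then $\|z-x\|_2\le0.08\sqrt N$ for large $n$. Write $G_\nu=\|g^\nu\|_1$.

On $S_\nu$ we have $\zeta_j=\operatorname{sign}(x_j)$ unless $|z_j-x_j|\ge1$. There are at most $0.0064N$ exceptional indices, and each lowers $\langle\zeta,g^\nu\rangle$ by at most $4$. Also, $\|g^\nu\|_2^2\le2G_\nu$. Hence (11) gives
$$0.872\,G_\nu\le\langle\zeta,g^\nu\rangle\le G_\nu,\qquad|\langle z,g^\nu\rangle-\nu G_\nu|\le0.253\,G_\nu .$$

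By (8), replacing $g^\nu$ with $h^\nu$ changes these two inner products by at most $2\eta n$ and $2\eta\sqrt n\,\|z\|_2$, respectively. Both errors are $o(N)$, since $n/N=O(\log n)$.

Condition (4) says that $\langle\zeta,h^\nu\rangle=\gamma\langle z,h^\nu\rangle$. Taking $\nu=1$ and then $\nu=2$ yields
$$\gamma\ge\frac{0.872}{1.253}-o(1)>0.69,\qquad\gamma\le\frac1{1.747}+o(1)<0.58 .$$
This contradiction proves (c). ∎

**Remark 1.** Step 5 does not use $Az=b$. It therefore also covers nonzero critical points of the least-squares penalized versions of the three models, because $A^T(Az-b)\perp\ker A$.

**Remark 2.** The matrix (2) has the same distribution for $F=1$ as for $F=2$. Theorem 2 thus applies to the incoherent case $F=1$ of [1], for every $\rho<1$.

## V. Discussions

Theorem 1 concerns exact data. It cannot be obtained from a restricted isometry on separated vectors, since that property fails on both sides of the threshold.

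**Proposition 2.** For every fixed $\rho\in(0,1)$ and $F\ge2$, with high probability there is a $2F$-separated $g\ne0$ with $\|Ag\|_2\le\|g\|_2/\log n$.

*Proof.* Apply Lemma 5 with $d=\delta+1$ and $C_0=1$. Define $g$ by (9) with $\tau=1/4$, $a=1$, $a'=0$, and $r=P/2$. Step 3 does not use $\delta<1$, so (11) holds, and hence $\|g\|_2\ge c\sqrt{n/P}$.

Since $p_g(\pi u/n)=\frac14\big(\Sigma(u-\xi)+\Sigma(-u-\xi)\big)$, formula (10) gives
$$\sum_k|p_g(\theta_k)|\le\frac n{4P}\sum_{l=0}^{P-1}\sum_{\lambda\in\Lambda}\Big|\Phi\Big(\lambda-\xi-\frac{2nl}P\Big)\Big|\le Cn\,e^{-K^{3/4}/2}.$$
The last step uses (6) and the regularity of each point $\xi+2nl/P$. Therefore
$$\frac{\|Ag\|_2}{\|g\|_2}\le C\sqrt P\,e^{-(\log\log n)^3/2},$$
which is below $1/\log n$ for large $n$. ∎

The signals $g$ and $-g$ produce nearly the same data. Consequently, no decoder has an $L_2$ noise amplification that is bounded uniformly in $n$ over all $2F$-separated signals.

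The relative error $1/30$ in Theorem 2 is well above the success tolerance $10^{-3}$ used in [1], and it persists at every dynamic range $\Theta\ge2$. A large dynamic range alone therefore cannot restore a uniform guarantee. In our example, however, the range is set by one small entry and the signs depend on $A$. The theorem does not contradict the benefits observed in [1] for random magnitudes.

The matrices in [1] have size $64\times1024$, for which $2n/m=32$. The tested values $F\le20$ all lie below this number. Our results are asymptotic and concern the worst signal, so they do not predict the success rates in those experiments.

## VI. Conclusions and future works

For the oversampled DCT with fixed $F\ge2$ and a fixed sampling ratio, uniform $L_1$ recovery of $2F$-separated signals sets in at $m=2n/F$. Increasing the coherence can thus turn failure into success on a fixed class of signals. Below this threshold, the failure extends to all critical points of the $L_1$-$\alpha L_2$ and $L_1/L_2$ models, so better solvers for these models cannot remove it. We leave open the boundary case $F=2/\rho$, the correct power of $\log\log n$ between Theorems 2 and 3, and the regime in which $F$ grows with $n$.

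## Appendix

### A. Proof of Lemma 1

Let
$$W(t)=\Big(\frac{\cos\pi t}{1-4t^2}\Big)^2=\prod_{k\ge1}\Big(1-\frac{t^2}{(k+1/2)^2}\Big)^2 .$$
The product gives $W''(0)=-2(\pi^2-8)$, and $W(t)\le e^{-(\pi^2-8)t^2}$ for $|t|\le1.5$. Since
$$\frac{\cos\pi t}{1-4t^2}=\frac14\int_{-\pi}^{\pi}\cos(\omega/2)\,e^{i\omega t}\,d\omega,$$
$W$ is the characteristic function of a bounded density on $[-2\pi,2\pi]$ with second moment $2(\pi^2-8)$. Hence, on $\mathbb R$,
$$|W'|\le1.94,\qquad|W''|\le3.74,\qquad|W'''|\le23.5 .$$

Put $V(t)=(4t^2-1)^{-2}$, so that $W\le V$. For $|t|\ge1.5$, the first three derivatives of $V$ are bounded in modulus by $4V$, $20V$, and $120V$. In that range, the Leibniz rule gives
$$|W'|\le7.2\,V,\qquad|W''|\le65\,V,\qquad|W'''|\le670\,V .$$
From $V(kt)\le k^{-4}V(t)$ we also obtain
$$\sum_{k\ge1}V(1.9k)\le0.006,\qquad\sum_{k\ge1}V(1.5k)\le0.017 .$$

Let $t_i$ run through the points $\pm0.95j/F$ with $j\in S$. They are at least $1.9$ apart. Assign to both points the sign $\sigma_i\in\{\pm1\}$ of $h_j$. We seek
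$$Q(t)=\sum_i\big(a_iW(t-t_i)+a_i'W'(t-t_i)\big)\quad\text{with}\quad Q(t_i)=\sigma_i,\quad Q'(t_i)=0 .$$
Any solution of this square linear system satisfies
$$\|a-\sigma\|_\infty\le0.012\big(\|a\|_\infty+7.2\|a'\|_\infty\big),$$
$$3.739\,\|a'\|_\infty\le0.012\big(7.2\|a\|_\infty+65\|a'\|_\infty\big).$$
Thus $\|a'\|_\infty\le0.0292\|a\|_\infty$ and $\|a-\sigma\|_\infty\le0.0146\|a\|_\infty$. Applied with $\sigma=0$, these bounds show that the system is invertible. For our signs they give
$$\|a-\sigma\|_\infty\le0.015,\qquad\|a'\|_\infty\le0.03 .$$
By uniqueness, $Q$ is even.

Suppose first that $|t-t_i|\le0.4$. The function $Q(t)-\sigma_iW(t-t_i)$ has a double zero at $t_i$. On this interval its second derivative is bounded by
$$0.015\cdot3.74+0.03\cdot23.5+0.023\,(1.015\cdot65+0.03\cdot670)<2.76 .$$
Since $W(t)\le1-1.58t^2$ for $|t|\le0.4$, we get $|Q(t)|\le1-0.2(t-t_i)^2$.

Suppose next that $t$ is at least $0.4$ from every $t_i$, and consider the nearest point on each side. If one of them is within $0.6$, their $W$-values sum to at most $0.742+V(1.3)<0.78$. Otherwise they sum to at most $0.511+V(0.95)<0.78$. Adding the remaining points gives
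$$|Q(t)|\le1.015\,(0.78+0.012)+0.03\,(2\cdot1.94+7.2\cdot0.012)<0.93 .$$

Put $q_j=Q(0.95j/F)$. The two cases show that $|q_j|\le1-c_0$ for positive $j\notin S$. Therefore
$$\sum_{j=1}^nq_jh_j\ge\|h_S\|_1-(1-c_0)\|h_{S^c}\|_1 .$$

On the other hand, $q_j=\int_{-0.95\Omega}^{0.95\Omega}\mu(\theta)e^{ij\theta}d\theta$ for an even bounded function $\mu$. By Parseval's identity and the decay of $W$ and $W'$,
$$2\pi\|\mu\|_{L^2}^2=\sum_{j\in\mathbb Z}q_j^2\le\sum_{j\in\mathbb Z}|q_j|\le C|S|.$$
Hence $\sum_{j=1}^nq_jh_j=2\int_0^{0.95\Omega}\mu\,p_h\le C\sqrt{|S|}\,E(h)$. ∎

### B. Proof of Lemma 2

By the Dvoretzky–Kiefer–Wolfowitz inequality [21], the empirical distribution function of the $w_k$ is uniformly within $\varepsilon$ of the true one with probability at least $1-2e^{-2\varepsilon^2m}$. Put $r_0=\varepsilon\Omega$. On this event, every subinterval of $[-\Omega,\Omega]$ of radius $r$ contains at least $(2m/\Omega)(r-r_0)$ of the points $\pm\theta_k$. These points are almost surely distinct.

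Let $h\in\ker A$ with $\|h\|_1=1$. Then $|p_h(z)|\le e^{n|\operatorname{Im}z|}$ on $\mathbb C$. Let $|\theta|\le0.95\Omega$ with $p_h(\theta)\ne0$. Jensen's formula on the disc of radius $R=0.05\Omega$ about $\theta$ gives
$$\log|p_h(\theta)|\le\frac{2nR}\pi-\frac{2m}\Omega\Big(R-r_0-r_0\log\frac R{r_0}\Big).$$
We have $m/\Omega=(\delta+o(1))n/\pi$ and $\delta>1$. For a small fixed $\varepsilon$, the right side is therefore at most $-cn$. ∎

### C. Proof of Lemma 3

Let $h\in\ker A$ with $\|h\|_1=1$. On $[-\pi,\pi]$ define
$$f(\theta)=(1-|\theta|/\Omega)_+\,p_h(\theta)=\sum_{j\in\mathbb Z}g_j\cos j\theta,\qquad B=n\int_0^\Omega f^2,$$
where $g$ is the even sequence of Fourier coefficients of $f$. Then $|f|\le1$, $f(\theta_k)=0$ for all $k$, and $E(h)^2\le400B/n$. It suffices to show that $B\le C\log n\log\log n$.

*An entropy bound.* The Fourier coefficients of the triangular factor are nonnegative, sum to one, and are $O(j^{-2})$. Consequently,
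$$\ell:=\|g\|_1\le1,\qquad\sum_j|g_j|\log(1+|j|/n)\le C,\qquad n\|g\|_2^2=B/\pi .$$

On $\mathbb Z\times\{\pm1\}$, let $\nu^0$ be the probability distribution proportional to $(1+|j|/n)^{-2}$. Define another probability distribution by
$$\nu^*_{j,\epsilon}=(\epsilon g_j)_++(1-\ell)\,\nu^0_{j,\epsilon}.$$
For any distribution $\nu$, write $f_\nu(\theta)=\sum_{j,\epsilon}\nu_{j,\epsilon}\,\epsilon\cos j\theta$. Then $f_{\nu^*}=f$. By convexity of relative entropy and Jensen's inequality,
$$D:=\mathrm{KL}(\nu^*\|\nu^0)\le C+\sum_j|g_j|\log\frac{n|g_j|}\ell\le C+\ell\log\frac{B}{\pi\ell^2}\le C\log(2+B).$$

*Encoding the level sets.* Divide $[0,\Omega]$ into $n^2$ equal cells. Put $\lambda_i=2^{-i}$, and let $I$ be the first index with $\lambda_I\le n^{-1/2}$. The oscillation of $f$ on a cell is $O(1/n)$, hence at most $\lambda_I/8$.

Start from $\nu=\nu^0$ and run stages $i=1,\dots,I$. In stage $i$, put $t=\lambda_i/4$. As long as some cell center $\theta$ and some sign $\sigma$ satisfy $\sigma(f(\theta)-f_\nu(\theta))>t$, multiply $\nu_{j,\epsilon}$ by $e^{t\sigma\epsilon\cos j\theta}$ and normalize. By Hoeffding's lemma, each update lowers $\mathrm{KL}(\nu^*\|\nu)$ by at least
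$$t\sigma\big(f(\theta)-f_\nu(\theta)\big)-t^2/2\ge t^2/2 .$$
If stage $i$ has $k_i$ updates, it follows that $\sum_ik_i\lambda_i^2\le32D$. With $J_i=\sum_{l\le i}(k_l+1)$, we obtain
$$\sum_iJ_i\lambda_i^2\le\tfrac43\sum_i(k_i+1)\lambda_i^2\le C(D+1). \tag{12}$$

After stage $i$, let $U_i$ be the union of the cells whose centers satisfy $|f_\nu|\ge\lambda_i/2$. Within $[0,\Omega]$ we have
$$\{|f|\ge\lambda_i\}\subset U_i\subset\{f\ne0\},$$
so $U_i$ contains no $\theta_k$. Moreover, $U_i$ is determined by a word of length $J_i$ in an alphabet of $2n^2+1$ letters: the pairs $(\theta,\sigma)$ and an end-of-stage mark. The map from words to sets depends on neither $h$ nor the $\theta_k$.

*A union bound.* A fixed set of measure at least $4J\Omega\log n/m$ misses all the $\theta_k$ with probability at most $n^{-4J}$. Summing over all words gives
$$\sum_{J\ge1}(2n^2+1)^Jn^{-4J}\le Cn^{-2}.$$
Outside an event of this probability, $|U_i|\le4J_i\Omega\log n/m$ for every $h$ and every $i$. By (12),
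$$B\le n\Omega\lambda_I^2+4n\sum_i\lambda_i^2|U_i|\le C\log n\,\log(2+B).$$
This implies $B\le C\log n\log\log n$. ∎

### D. Proof of Lemma 4

Let $Z_\pm(r)$ be the number of $\lambda\in\Lambda$ with $0<\pm\lambda\le r$. Regularity and integration by parts give
$$\Big|\lim_{r\to\infty}\sum_{|\lambda|\le r}\lambda^{-1}\Big|\le6K^{-1/3},\qquad\sum_\lambda\lambda^{-2}\le\frac8K .$$
Thus
$$M(z)=\lim_{r\to\infty}\prod_{|\lambda|\le r}(1-z/\lambda)$$
is entire and vanishes on $\Lambda$. On the disc $|z|\le R:=K^{1/3}$, it has no zeros and $|\log M(z)|\le14$.

We next bound $M$ globally. First let $|\operatorname{Im}z|\ge1$, and write $\log|M(z)|$ as a Stieltjes integral against $Z_+$ and $Z_-$. The linear parts $d(r-K)$ contribute
$$d\int_K^\infty\log|1-z^2/r^2|\,dr\le\pi d\,|\operatorname{Im}z| .$$
To see this, recall that the integral over $(0,\infty)$ equals $\pi|\operatorname{Im}z|$. The integrand is positive near $0$ and changes sign at most once, so its integral over $(0,K)$ is nonnegative.

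After integration by parts, the remainders $Z_\pm(r)-d(r-K)$ contribute at most
$$\sum_\pm\int_0^\infty\frac{|z|\,r^{-1/3}}{|r\mp z|}\,dr\le C|z|^{2/3}\log(2+|z|).$$
The last bound follows by splitting the integral at $|z|/2$ and $2|z|$. Since all zeros are real, $|M(u+iy)|$ increases with $|y|$. We conclude that
$$\log|M(z)|\le\pi d\,|\operatorname{Im}z|+C(1+|z|^{0.7})\qquad(z\in\mathbb C). \tag{13}$$

Let $T$ be the Taylor polynomial of $1/M$ at $0$ of degree less than $k$. The $j$th Taylor coefficient of $1/M$ is at most $CR^{-j}$ in modulus. Therefore $|1-MT|\le C(|u|/R)^k$ for real $|u|\le R/2$, and $|T|\le C(2|u|/R)^k$ for $|u|\ge R/2$.

Put $H=\Phi MT$. Combining these bounds with (6) and (13), we get, for all real $u$,
$$|H(u)-\Phi(u)|\le C\Big(\frac{2|u|}R\Big)^ke^{-|u|^{3/4}/2}\le C\Big(\frac{Ck^{4/3}}R\Big)^ke^{-|u|^{3/4}/4}.$$
Take $k=\lfloor cK^{1/4}\rfloor$ with $c$ small. Then $H$ decays faster than any power, and $\|H-\Phi\|_{L^1}\le Ce^{-cK^{1/4}}$.

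The function $H$ vanishes on $\Lambda$ and has exponential type at most $\pi(\tau+d)<\pi$. By the Paley–Wiener theorem,
$$\psi(t)=\frac12\int H(u)e^{-i\pi ut}\,du$$
vanishes outside $[-1,1]$. It is continuous, and $\sup|\psi-\varphi|\le\frac12\|H-\Phi\|_{L^1}$. ∎

### E. Proof of Lemma 5

Let $\Pi$ be a Poisson process of intensity $d$ on $[0,n]$. Its number of points in $[0,2n/F]$ has mean $(d/\delta)\rho n$, and so exceeds $m$ with high probability. Given this number, the points are independent and uniform. We may therefore couple $\Pi$ with $A$ so that, with high probability, $\Pi$ contains all the points $n\theta_k/\pi$. Put
$$\Lambda=\big(\Pi\cup(-\Pi)\big)+2n\mathbb Z,\qquad\hat d=|\Pi|/n .$$

*Long distances.* With high probability, every interval $J\subset[0,n]$ satisfies
$$\big|\#(\Pi\cap J)-d|J|\big|\le\max(|J|,n^{1/4})^{0.6}. \tag{14}$$
Indeed, for an interval with integer endpoints, half of this bound fails with probability at most $2e^{-cn^{0.05}}$ by the Poisson tail inequality. A union bound and rounding of endpoints give (14). In particular, $|\hat d-d|\le n^{-0.4}$.

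Now take an interval $J\subset\mathbb R$ of length at most $r$, where $r\ge n^{1/4}$. Each full period contains exactly $2n\hat d$ points of $\Lambda$. What remains of $J$ has length at most $\min(r,2n)$ and consists of at most three translated or reflected subintervals of $[0,n]$. Hence (14) gives
$$\big|\#(\Lambda\cap J)-\hat d|J|\big|\le3r^{0.6}+n^{-0.4}\min(r,2n)\le5r^{0.6}\le r^{2/3}. \tag{15}$$

*Short distances.* Call $y$ *locally regular* if $\Lambda$ misses $[y-K,y+K]$ and, for $K\le r\le n^{1/4}$, both counts in Definition 3 are within $r^{2/3}/2$ of $d(r-K)$. On the event (14), every locally regular point is $(K,\hat d)$-regular. This follows from (15) and from $|\hat d-d|\,n^{1/4}\to0$.

Local regularity depends only on the window of radius $n^{1/4}$ about $y$. Suppose that $\Lambda$ is a Poisson process of intensity $d$ on this window. The gap then has probability $e^{-2dK}$ and is independent of the points outside it.

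Given the gap, Kolmogorov's maximal inequality shows that a given count fails somewhere in $[2^iK,2^{i+1}K]$ with probability at most $8d(2^iK)^{-1/3}$. These probabilities sum to $O(K^{-1/3})$. For large $n$, the point $y$ is thus locally regular with probability at least $e^{-(2d+1)K}$.

*Independent candidates.* Consider the $\lfloor\sqrt n/(2P)\rfloor$ multiples $\xi$ of $\sqrt n$ in $(0,n/(2P)]$. The windows about the points $\xi+2nl/P$, $0\le l<P$, are pairwise disjoint and lie in the intervals $\big(2ln/P,(2l+1)n/P\big)$.

The set $\Lambda$ is the preimage of $\Pi$ under the folding map $u\mapsto\operatorname{dist}(u,2n\mathbb Z)$. This map sends those $P$ intervals isometrically onto disjoint subintervals of $[0,n]$: the interval of index $2l$ is either fixed or sent to the one of odd index $2P-2l-1$. Hence $\Lambda$ restricts to independent Poisson processes on all the windows.

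For each candidate $\xi$, independently, all $P$ points are locally regular with probability at least
$$e^{-(2d+1)KP}\ge n^{-1/4}.$$
Since $n^{1/4}/P\to\infty$, at least two candidates succeed with high probability. Periodicity extends regularity to their full progressions. ∎
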